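# HOW MUCH MAY A PRECONDITIONER FORGET? SHARP WORST-CASE REGRET OF PA-SGD WITH MAGNITUDE-BASED PRECONDITIONERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The regret bound for preconditioned accelerated stochastic gradient descent (PA-SGD) requires that no per-feature step size ever increases. We determine how far this requirement can be relaxed when the preconditioner depends only on gradient magnitudes. The other boundedness and decay assumptions of PA-SGD are kept. For small steps, the worst-case regret for each sequence of magnitudes equals the value of an explicit convex program, up to a factor close to one and an additive constant. For a sufficiently small initial step, this gives a necessary and sufficient condition for vanishing average regret.

We then study the second-moment preconditioner of PA-SGD. Its limiting worst-case average regret is the same explicit positive constant for every stability parameter $s<1$. For $s_t=1-bt^{-\gamma}$ and step sizes proportional to $t^{-c}$, it vanishes exactly when $\gamma>c$, and we find the leading constant of the regret for every $\gamma\ne c$. With $s=1$ and a tuned step size, the method has the best asymptotic regret constant in the class considered.

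## 1 INTRODUCTION

Adaptive gradient methods give each feature its own step size, computed from the magnitudes of past gradients (Duchi et al., 2011; Kingma & Ba, 2015). Many of them forget old gradients, so that a step size can recover after a large gradient. The standard regret analysis (Zinkevich, 2003) forbids such a recovery. The paper *A preconditioned accelerated stochastic gradient descent algorithm*, cited below as [PA], follows this analysis. It bounds the regret of PA-SGD by $O(T^c+T^{1-c})$ when the per-feature step sizes are non-increasing. Its preconditioner has a stability parameter $s$, presented as a trade-off between speed and stability, and $s=1$ enforces the condition.

In this paper we find the worst-case regret without that condition, under the remaining assumptions of [PA] and for preconditioners that see only gradient magnitudes. The upper bound applies the usual telescoping argument to a freely chosen surrogate step size. Our main result is that, for small steps, the best surrogate leaves essentially no slack. One consequence concerns $s$. Let $G$ bound the gradients, let $D$ bound the distance to the solution, and let $\varepsilon$ be the numerical stability constant. For every fixed $s<1$, the worst-case average regret per coordinate tends to

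$$\frac{DG^2}{\big(\sqrt{2G+2\varepsilon}+\sqrt{\varepsilon}\big)^2}.$$

By this criterion, $s=0.999999$ is no more stable than $s=0$.

It is known that forgetting can cause linear regret. Reddi et al. (2018) showed this for ADAM, and Heilman & Mohanty (2026) revisit it for online linear losses. Closest to the parameter $s$, Zhang et al. (2026, Theorem 6.4) show that the decaying maximum of Kobayashi (2020) can fail for a fixed decay factor below one. These works give counterexamples, whereas we determine the worst case and the threshold at which failure stops. Upper bounds involving the total variation of the step sizes also exist, for instance in the non-convex setting (Chen et al., 2019). We show that total variation does not characterize the regret. Our convex program is in the spirit of performance estimation (Drori & Teboulle, 2014), which Weibel et al. (2025) apply to online learning. The additional step here is to realize its solutions in one dimension, using only the signs of the gradients.

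Section 2 recalls the algorithm. Section 3 characterizes its regret, and Section 4 evaluates the characterization, first for generic preconditioners and then for that of [PA]. Section 5 concludes.

## 2 THE PA-SGD ALGORITHM

Let $f_t:\mathbb R^d\to\mathbb R$ be convex and differentiable, and put $\boldsymbol g_t=\nabla f_t(\boldsymbol\theta_t)$. Starting from $\boldsymbol\theta_1$ and $\boldsymbol a_1=0$, PA-SGD iterates

$$
\begin{cases}
\boldsymbol a_{t+1}=\mu_t\boldsymbol a_t-\alpha_t\boldsymbol P_t\boldsymbol g_t,\\
\boldsymbol\theta_{t+1}=\boldsymbol\theta_t-\mu_t\boldsymbol a_t+(1+\mu_{t+1})\boldsymbol a_{t+1}.
\end{cases}\tag{1}
$$

The matrix $\boldsymbol P_t$ is diagonal, with entries $p_{t,i}>0$. We call $w_{t,i}=|g_{t,i}|$ the *magnitudes*. They always lie in $[0,G]$.

### 2.1 CONVERGENCE ASSUMPTIONS

We keep the first two assumptions of [PA]. For all magnitudes in $[0,G]$,

$$1/p_{t,i}\le C_p,\qquad p_{t,i}w_{t,i}\le C_{pg},\tag{A1}$$

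and the parameters decay as

$$\mu_t=\mu_0\lambda^t,\qquad \alpha_t=\alpha_0t^{-c},\qquad 0\le\mu_0<1,\quad 0<\lambda<1,\quad 0<c<1.\tag{A2}$$

We do not assume the third,

$$\alpha_tp_{t,i}\le\alpha_{t-1}p_{t-1,i}.\tag{A3}$$

For the lower bounds we require that the preconditioner ignores signs:

$$\boldsymbol P_t\text{ is a deterministic function of }t\text{ and of }(w_{j,i})_{j\le t,\ i\le d}.\tag{M}$$

The preconditioners of AdaGrad, RMSProp, ADAM, AMSGrad and [PA] all satisfy (M).

### 2.2 PRECONDITIONER DESIGN

We allow the stability parameter of [PA] to vary, with $s_t\in[0,1]$. Omitting the index $i$, its preconditioner is

$$
\begin{aligned}
p_t&=\frac1{u_t+\varepsilon},\qquad u_t=\sqrt{\frac{v_t}{1-\beta^t}},\\
v_t&=\max\Big\{\beta v_{t-1}+(1-\beta)w_t^2,\ \ s_t\frac{\alpha_t^2(1-\beta^t)}{\alpha_{t-1}^2(1-\beta^{t-1})}v_{t-1}\Big\}.
\end{aligned}\tag{2}
$$

Here $\varepsilon>0$, $0<\beta<1$, $v_0=0$ and $v_1=(1-\beta)w_1^2$. With $\beta_t=\beta(1-\beta^{t-1})/(1-\beta^t)\le\beta$, the recursion reads

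$$u_t^2=\max\Big\{\beta_tu_{t-1}^2+(1-\beta_t)w_t^2,\ \ s_t\frac{\alpha_t^2}{\alpha_{t-1}^2}u_{t-1}^2\Big\}.\tag{3}$$

Hence $u_t\le G$, and (A1) holds with $C_p=G+\varepsilon$ and $C_{pg}=(1-\beta)^{-1/2}$.

## 3 CONVERGENCE PROPERTIES

The regret is $R(T)=\sum_{t=1}^T\big(f_t(\boldsymbol\theta_t)-f_t(\boldsymbol\theta^*)\big)$, where $\boldsymbol\theta^*$ minimizes $\sum_{t\le T}f_t$. A run is *admissible* if it satisfies the last assumption of [PA],

$$\|\boldsymbol\theta_t-\boldsymbol\theta^*\|_\infty\le D,\qquad\|\boldsymbol g_t\|_\infty\le G\qquad(t\le T).\tag{A4}$$

Let $R_T^*(w)$ be the supremum of $R(T)$ over admissible runs with magnitudes $w$. Let $R_T^*$ be the supremum over all admissible runs. By translation, neither depends on $\boldsymbol\theta_1$.

Momentum enters through the *effective step sizes*

$$\eta_{t,i}=W_t\alpha_tp_{t,i},\qquad W_t=1+\mu_{t+1}+\mu_{t+1}\mu_{t+2}+\cdots.$$

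The sequence $W_t$ is non-increasing, lies in $[1,1/(1-\mu_0)]$, and equals $1+O(\lambda^t)$. If all gradients vanish before time $t_0$, where $t_0=1$ is always allowed, we put

$$\Delta=\frac{\alpha_{t_0}C_{pg}}{1-\mu_0},\qquad \delta=\frac{\mu_0^2\Delta}{1-\mu_0},\qquad E=\frac{G\delta}{1-\lambda}.$$

Then $\eta_{t,i}w_{t,i}\le\Delta$. Without momentum, $\delta=E=0$.

Consider one coordinate, with magnitudes $w_t\ge0$ and step sizes $\eta_t>0$. For $k\in[0,\infty)^T$, with $k_0=0$, define

$$
\begin{aligned}
\psi_t^D(k)&=\tfrac12k_t\eta_t^2w_t^2+\max_{0\le\rho\le D}\Big\{w_t|1-\eta_tk_t|\,\rho+\tfrac12(k_t-k_{t-1})\rho^2\Big\},\\
\Phi_D(w,\eta)&=\inf_{k\ge0}\sum_{t=1}^T\psi_t^D(k).
\end{aligned}\tag{4}
$$

The sequence $k$ is a surrogate for the inverse step size, and $k_t=1/\eta_t$ gives the classical bound. Each $\psi_t^D$ is nonnegative. Rescaling $\rho$ shows that

$$\psi_t^{D_2}(k)\le(D_2/D_1)^2\,\psi_t^{D_1}(k)\qquad(D_2\ge D_1>0).\tag{5}$$

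Proof outline: duality turns $\Phi_D$ into a maximum over possible distances to the solution (Lemma 1). A change of variable removes the momentum and gives the upper bound (Property 2). A rounding argument realizes the maximum by a choice of signs (Property 3). Under (M), this choice does not alter the step sizes.

**Lemma 1.** *Call $(\rho_t,z_t)_{t\le T}$ a plan of radius $D$ if, with $\rho_{T+1}=0$,*

$$0\le\rho_t\le D,\qquad|z_t|\le w_t\rho_t,\qquad\rho_{t+1}^2\le\rho_t^2-2\eta_tz_t+\eta_t^2w_t^2.\tag{6}$$

*Then $\Phi_D(w,\eta)$ is the maximum of $\sum_tz_t$ over all such plans.*

*Proof.* In the variables $y_t=\rho_t^2$ and $z_t$, the first two constraints define a compact convex set $\mathcal C$. The third constraint is affine. Giving it the multiplier $k_t/2\ge0$ produces the Lagrangian

$$\mathcal L=\sum_t\Big[(1-\eta_tk_t)z_t+\tfrac12(k_t-k_{t-1})y_t+\tfrac12k_t\eta_t^2w_t^2\Big].$$

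Its maximum over $\mathcal C$ is $\sum_t\psi_t^D(k)$. Its infimum over $k\ge0$ is $\sum_tz_t$ for a plan and $-\infty$ otherwise. The zero plan is feasible.

For a continuous function that is affine in each of two arguments, ranging over convex sets of which one is compact, the supremum and infimum may be exchanged (Sion, 1958). This proves the claim. ∎

The next change of variable is standard for momentum methods (see Ghadimi et al., 2015).

**Property 2.** *Under (A1) and (A2), the points $\boldsymbol x_t=\boldsymbol\theta_t+\mu_t(W_t-1)\boldsymbol a_t$ satisfy*

$$\boldsymbol x_1=\boldsymbol\theta_1,\qquad x_{t+1,i}=x_{t,i}-\eta_{t,i}g_{t,i},\qquad\|\boldsymbol x_t-\boldsymbol\theta_t\|_\infty\le\delta\lambda^t.\tag{7}$$

*In an admissible run, for every coordinate $i$ and every $k\ge0$,*

$$\sum_tg_{t,i}(\theta_{t,i}-\theta_i^*)\le E+\sum_t(1+\delta\lambda^t/D)^2\,\psi_t^D(k).\tag{8}$$

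*Proof.* Since $W_t=1+\mu_{t+1}W_{t+1}$, the update (1) gives

$$\boldsymbol x_{t+1}=\boldsymbol\theta_t-\mu_t\boldsymbol a_t+W_t\boldsymbol a_{t+1}=\boldsymbol x_t-W_t\alpha_t\boldsymbol P_t\boldsymbol g_t.$$

By induction $\|\boldsymbol a_t\|_\infty\le\Delta$. Also $\mu_t(W_t-1)\le\mu_0^2\lambda^t/(1-\mu_0)$. This proves (7).

Now omit $i$ and translate so that $\theta^*=0$. Multiply $x_{t+1}^2=x_t^2-2\eta_tg_tx_t+\eta_t^2w_t^2$ by $k_t/2$ and sum. This yields

$$\sum_tg_tx_t=\sum_t\Big[(1-\eta_tk_t)g_tx_t+\tfrac12(k_t-k_{t-1})x_t^2+\tfrac12k_t\eta_t^2w_t^2\Big]-\tfrac12k_Tx_{T+1}^2.$$

Use $|x_t|\le D+\delta\lambda^t$, inequality (5), and $\sum_t|g_t||x_t-\theta_t|\le E$. ∎

Choosing signs that keep partial sums bounded is a classical problem (Bárány & Grinberg, 1981). Here we must also preserve a quadratic objective without loss. We do so by steering the second moment of a random walk whose distribution stays narrow.

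**Property 3.** *Let $\Delta>0$ and $\eta_tw_t\le\Delta$ for all $t$. For every plan of radius $D'$ there are a real number $x_1$ and signs $\sigma_t$ such that the sequence $x_{t+1}=x_t-\sigma_t\eta_tw_t$ satisfies*

$$0\le x_t\le\sqrt{D'^2+4\Delta^2}+2\Delta\quad(t\le T),\qquad\sum_t\sigma_tw_tx_t\ge\sum_tz_t.$$

*Proof.* We construct random signs and positions $X_t$, each taking finitely many values, with three invariants:

1. The values of $X_t$ lie in an interval of length $2\Delta$.
2. $Y_t:=\mathbb EX_t^2-4\Delta^2$ lies in $[\rho_t^2,D'^2]$.
3. $m_t:=\mathbb EX_t$ is positive.

They hold for the constant $X_1=\sqrt{\rho_1^2+4\Delta^2}$. Suppose they hold at time $t$. The variance of $X_t$ is at most $\Delta^2$, so $m_t^2\ge Y_t+3\Delta^2$. Therefore

$$m_t\ge\rho_t,\qquad m_t>\Delta.\tag{9}$$

For $q\in[0,1]$, set $\sigma_t=+1$ on the top fraction $q$ of the distribution of $X_t$, and $\sigma_t=-1$ on the rest. If necessary, split one atom with an independent coin. The quantity $Z=w_t\mathbb E[\sigma_tX_t]$ is continuous in $q$, and its values at $q=0$ and $q=1$ are $-w_tm_t$ and $w_tm_t$. We can therefore choose $q$ so that

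$$Z=\max\Big\{z_t,\ \frac{Y_t+\eta_t^2w_t^2-D'^2}{2\eta_t}\Big\}.$$

Indeed, $|z_t|\le w_tm_t$ by (9), and the second entry is at most $\eta_tw_t^2/2\le w_tm_t$.

Put $X_{t+1}=X_t-\sigma_t\eta_tw_t$. Two values with the same sign keep their distance. If $x$ has sign $+1$ and $x'$ has sign $-1$, then $0\le x-x'\le2\Delta$. Their new difference $x-x'-2\eta_tw_t$ lies in $[-2\Delta,2\Delta]$, which proves the first invariant. The second follows from (6), because

$$Y_{t+1}=Y_t-2\eta_tZ+\eta_t^2w_t^2=\min\{Y_t-2\eta_tz_t+\eta_t^2w_t^2,\ D'^2\}.$$

The third follows from $m_{t+1}\ge m_t-\Delta>0$.

It remains to locate $X_t$. Its largest value exceeds $\Delta$ by (9), so all its values exceed $-\Delta$. Since $\mathbb EX_t^2\ge4\Delta^2$, the largest value is in fact at least $2\Delta$. Hence $X_t\ge0$. The smallest value is at most $(\mathbb EX_t^2)^{1/2}\le\sqrt{D'^2+4\Delta^2}$, which gives the upper limit.

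Finally, $\mathbb E\sum_t\sigma_tw_tX_t\ge\sum_tz_t$, so some realization has all the required properties. ∎

**Theorem 4.** *Assume (A1), (A2) and (M). Let $w\in[0,G]^{T\times d}$ vanish before time $t_0$, and suppose that $4\Delta+2\delta<D$. Put $\Phi=\sum_i\Phi_D(w_{\cdot,i},\eta_{\cdot,i})$. Then*

$$\Big(1-\frac{4\Delta+2\delta}{D}\Big)^2\Phi-dE\ \le\ R_T^*(w)\ \le\ \Big(1+\frac\delta D\Big)^2\Phi+dE.\tag{10}$$

*Proof.* The upper bound follows from convexity and (8).

For the lower bound, let $D'=D-4\Delta-2\delta$. In each coordinate, apply Property 3 to an optimal plan of radius $D'$. Set $g_{t,i}=\sigma_{t,i}w_{t,i}$ and $\boldsymbol\theta_1=\boldsymbol x_1$. By (M), these gradients produce the step sizes $\eta$. By (7), all $\theta_{t,i}$ with $t\le T$ lie in

$$I=\big[-\delta,\ \sqrt{D'^2+4\Delta^2}+2\Delta+\delta\big].$$

This interval contains $0$, and its length is strictly less than $D$.

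Take $f_t(\boldsymbol\theta)=\langle\boldsymbol g_t,\boldsymbol\theta\rangle+\Lambda\operatorname{dist}(\boldsymbol\theta,I^d)^2$. This function is convex and differentiable, with gradient $\boldsymbol g_t$ at $\boldsymbol\theta_t$. The sum of the $f_t$ has a minimizer, each of whose coordinates is within $G/(2\Lambda)$ of $I$. The run is thus admissible for large $\Lambda$. Comparing with the point $0$ gives

$$R(T)\ge\sum_t\langle\boldsymbol g_t,\boldsymbol\theta_t\rangle\ge\sum_i\Phi_{D'}(w_{\cdot,i},\eta_{\cdot,i})-dE.$$

Now apply (5). ∎

The same argument covers the original method of Zinkevich, with step sizes that need not be monotone.

**Corollary 1.** *Run projected online gradient descent on a compact convex set of Euclidean diameter $D$, with predetermined step sizes $\eta_t>0$. Suppose that $\Delta=G\max_t\eta_t<D/4$. Its worst-case regret, over starting points and convex losses with gradient norms at most $G$, lies between $(1-4\Delta/D)^2\Phi_D(w,\eta)$ and $\Phi_D(w,\eta)$, where $w_t\equiv G$.*

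*Proof.* Projection is non-expansive, so $\rho_t=\|\boldsymbol\theta_t-\boldsymbol\theta^*\|_2$ and $z_t=\langle\boldsymbol g_t,\boldsymbol\theta_t-\boldsymbol\theta^*\rangle$ form a plan. Lemma 1 gives the upper bound. For the lower bound, apply Property 3 with $D'=D-4\Delta$, using linear losses along a diameter. The iterates up to time $T$ stay on that diameter without projection. Conclude with (5). ∎

We can now state what replaces (A3).

**Corollary 2.** *Assume (A1), (A2) and (M). Let $\alpha_0$ be small enough that $4\Delta+2\delta<D$ for $t_0=1$. Define*

$$V_T=\sup_{w,\,i}\ \inf_{k\ge0}\ \sum_{t=1}^T\Big[(k_t-k_{t-1})_++w_{t,i}\,|1-\eta_{t,i}k_t|\Big].$$

*There are constants $c_1,c_2>0$, independent of $T$, such that*

$$c_1V_T-O(1)\le R_T^*\le c_2V_T+O(T^{1-c}).$$

*In particular, $R_T^*/T\to0$ if and only if $V_T/T\to0$.*

*Proof.* Put $r_t=w_t|1-\eta_tk_t|$. Choosing $\rho\in\{0,D\}$ in (4), and then $\rho=D/2$, gives

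$$\sum_t\psi_t^D\ge\frac{D^2}2\sum_t(k_t-k_{t-1})_+,\qquad\sum_t\psi_t^D\ge\frac D2\sum_tr_t+\frac{D^2}8k_T.$$

Conversely, $k_t\eta_t^2w_t^2\le\eta_tw_t(w_t+r_t)$. Therefore

$$\psi_t^D\le\tfrac12D^2(k_t-k_{t-1})_++(D+\Delta/2)\,r_t+O(\alpha_t).$$

Apply Theorem 4. ∎

The inverse step size must thus be close on average to a sequence of sublinear variation. Under (A3), the choice $k=1/\eta$ gives $V_T\le C_p/\alpha_T$ and recovers the rate of [PA].

The inverse step size may itself have linear variation. Take $\mu_0=0$ and $c=1/2$. Let $p_t=1/2$ when $t$ is a perfect square and $p_t=1$ otherwise. The variation of $1/\eta_t$ is then of order $T$, yet $k_t=1/\alpha_t$ certifies regret $O(\sqrt T)$.

## 4 EXAMPLES AND RESULTS

All lower bounds in this section use the same device. Fix $\ell\in(0,D)$ and put

$$A=\tfrac12\big(D^2-(D-\ell)^2\big)=\ell(D-\ell/2).$$

Use zero magnitudes before a time $t_0$, chosen so large that $\Delta\le D-\ell$ and $4\Delta+2\delta<D$. A *path* is a sequence $\rho_1,\dots,\rho_{T+1}$ in $[D-\ell,D]$ with $|\rho_{t+1}-\rho_t|\le\eta_tw_t$.

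For a path, $(\rho_t-\eta_tw_t)^2\le\rho_{t+1}^2\le(\rho_t+\eta_tw_t)^2$. Hence $z_t=(\rho_t^2-\rho_{t+1}^2+\eta_t^2w_t^2)/(2\eta_t)$ defines a plan, and Lemma 1 gives

$$\Phi_D(w,\eta)\ \ge\ \sum_t\frac{\rho_t^2-\rho_{t+1}^2}{2\eta_t}+\frac12\sum_t\eta_tw_t^2.\tag{11}$$

In the first sum, a monotone descent from $D$ to $D-\ell$ earns at least $hA$ if $1/\eta_t\ge h$ throughout. A monotone ascent costs at most $h'A$ if $1/\eta_t\le h'$.

The factor on the left of (10) tends to one as $t_0\to\infty$, and $E$ does not depend on $T$. A divergent asymptotic lower bound on $\Phi_D$, valid for every coordinate and every large $t_0$, therefore passes to $R_T^*/d$ with the same constant. Below, all parameters are fixed as $T\to\infty$.

### 4.1 GENERIC PRECONDITIONERS

We first bound what any preconditioner in the class can achieve, whether or not it satisfies (A3).

**Theorem 5.** *Under (A1), (A2) and (M),*

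$$\limsup_{T\to\infty}\frac{R_T^*}{dDG\sqrt T}\ge\sqrt2.$$

*Proof.* Use magnitude $G$ from time $t_0$ on. Fix a coordinate and put $S_t=\sum_{j\le t}\eta_jw_j$. For $t_0\le T'<T$, consider the path

$$\rho_t=\min\big\{D,\ \max\{D-\ell,\ D+y-S_{t-1}\}\big\},$$

with $y$ uniform on $[S_{T'}-\ell,S_T]$. This path is non-increasing.

For $T'<t\le T$, the quantity $(\rho_t^2-\rho_{t+1}^2)/2$ vanishes unless $y\in[S_{t-1}-\ell,S_t]$. As a function of $y$, it is the difference between a monotone function of total increase $A$ and its translate by $\eta_tG$. Its integral is therefore $A\eta_tG$. Averaging (11) over $y$ gives

$$\frac{\Phi_D}{G}\ge\frac{S_T}2+\frac{A(T-T')}{S_T-S_{T'}+\ell}.\tag{12}$$

Fix $q>1$ and an integer $m\ge1$. Put $T_j=\lceil q^j\rceil$, $B_j=S_{T_j}-S_{T_{j-1}}$ and $Q=\sum_{n=0}^{m-1}q^{-n/2}$. Let $\Phi^{(j)}$ be the value of $\Phi_D$ at horizon $T_j$. The increment $B_j$ occurs in each of $S_{T_j},\dots,S_{T_{j+m-1}}$. For a large fixed $j_0$, (12) and the arithmetic-geometric mean inequality give

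$$
\begin{aligned}
\sum_{j=j_0}^J\frac{\Phi^{(j)}}{Gq^{j/2}}
&\ge\sum_{j=j_0}^{J-m}q^{-j/2}\Big[\frac{QB_j}2+\frac{A(T_j-T_{j-1})}{B_j+\ell}\Big]\\
&\ge\sum_{j=j_0}^{J-m}q^{-j/2}\Big[\sqrt{2QA(T_j-T_{j-1})}-\frac{Q\ell}2\Big]\\
&=J\sqrt{2QA(1-1/q)}+o(J).
\end{aligned}
$$

Sum over the coordinates and apply Theorem 4. This shows that $\limsup R_T^*/(dG\sqrt T)\ge\sqrt{2QA(1-1/q)}$. As $m\to\infty$, we have $Q(1-1/q)\to1+q^{-1/2}$. Now let $q\downarrow1$ and $\ell\uparrow D$. ∎

The next theorem bounds the cost of forgetting within order $t^\gamma$ iterations, whatever the mechanism.

**Theorem 6.** *Assume (A1), (A2) and (M). Let $0\le\gamma<1$, $0<w_-\le G$ and $0<L<H$. Let $\nu_+,\nu_->0$ and $\nu=\nu_++\nu_-$. Suppose that, for all large $t$ and all $i$:*

- *$1/p_{t,i}\ge H$ whenever all magnitudes in the $\lceil\nu_+t^\gamma\rceil$ iterations ending at $t$ equal $G$;*
- *$1/p_{t,i}\le L$ whenever all magnitudes in the $\lceil\nu_-t^\gamma\rceil$ iterations ending at $t$ equal $w_-$.*

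*Then, for every $\ell\in(0,D)$,*

$$\frac{R_T^*}d\ge(1-o(1))\sum_{t=1}^T\left[\frac{(H-L)A}{\nu\alpha_tt^\gamma+\ell\,(L/w_-+C_p/G)}+\frac{\alpha_tw_-^2}{2C_p}\right].\tag{13}$$

*Proof.* Start the path at $D-\ell$. From time $t_0$ on, repeat the following four phases in all coordinates.

1. Use magnitude $w_-$ and hold the path fixed, until the phase has lasted at least $\nu_-t^\gamma$ iterations, where $t$ is the current time.
2. Keep magnitude $w_-$ and raise the path to $D$, by $\alpha_tw_-/L$ per iteration.
3. Use magnitude $G$ and hold the path fixed, until the phase has lasted at least $\nu_+t^\gamma$ iterations.
4. Keep magnitude $G$ and lower the path to $D-\ell$, by $\alpha_tG/C_p$ per iteration.

The last move in phases 2 and 4 may be shorter. For large $t$, the numbers $\nu_\pm t^\gamma$ grow by less than one per iteration. Hence $1/p_{t,i}\le L$ throughout phase 2, and $H\le1/p_{t,i}\le C_p$ throughout phase 4. In particular, all the moves are allowed.

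A cycle starting at time $\tau$ has length

$$(1+o(1))\big[\nu\tau^\gamma+\ell\,(L/w_-+C_p/G)/\alpha_\tau\big]=o(\tau).$$

Within it, $W_t\alpha_t=(1+o(1))\alpha_\tau$. The cycle therefore contributes at least $(1-o(1))(H-L)A/\alpha_\tau$ to the first sum in (11). Dividing by its length gives the first summand in (13).

On the last, incomplete cycle we hold the path fixed. This omits $o(T)$ final summands. Since the summands are of order $\min\{1,t^{c-\gamma}\}$, the omitted part is a vanishing fraction of the total. The second summand in (13) comes from $\eta_tw_t^2\ge\alpha_tw_-^2/C_p$ for $t\ge t_0$. ∎

### 4.2 THE STABILITY PARAMETER

We turn to the preconditioner (2). Part (i) below is a variant of a standard estimate for ADAM (Défossez et al., 2022).

**Property 7.** *For every sequence $s_t\in[0,1]$, the preconditioner (2) has the following properties.*

*(i) For each $\zeta>0$ there is a constant $C$, independent of $T$ and of the magnitudes, such that*

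$$\sum_{t\le T}\frac{w_t^2}{\max\{u_t,\zeta\}^2}\le T+C.$$

*(ii) After $n$ consecutive magnitudes equal to $G$, we have $u_t^2\ge(1-\beta^n)G^2$.*

*(iii) Let $0<w_-<u_-<G$, and put $\beta'=\beta+(1-\beta)w_-^2/u_-^2<1$. If $n<t$ and $w_j=w_-$ for $t-n<j\le t$, then*

$$u_t^2\le\max\Big\{u_-^2,\ \ G^2\prod_{j=t-n+1}^t\max\{\beta',\ s_j\alpha_j^2/\alpha_{j-1}^2\}\Big\}.$$

*Proof.* (i) Let $\varphi(v)=1/\max\{v,\zeta^2\}$ and $B=\beta/(1-\beta)$. By (2), $w_t^2\le v_t+B(v_t-v_{t-1})$. Since $\varphi$ is non-increasing and $v_t\le u_t^2$,

$$w_t^2\varphi(u_t^2)\le w_t^2\varphi(v_t)\le1+B\int_{v_{t-1}}^{v_t}\varphi(v)\,dv.$$

The integrals telescope, and $v_T\le G^2$.

(ii) By (3), each such iteration multiplies $G^2-u^2$ by at most $\beta$.

(iii) By (3), $u_{j-1}\le u_-$ implies $u_j\le u_-$. If $u_{j-1}>u_-$, the first entry of the maximum in (3) is at most $\beta'u_{j-1}^2$. ∎

**Theorem 8.** *Assume (A2). Use the preconditioner (2), either with $s_t\equiv1$ or with $s_t=\max\{0,1-bt^{-\gamma}\}$, where $b>0$ and $\gamma\ge0$. Put*

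$$M=\frac{G^2}{\big(\sqrt{2G+2\varepsilon}+\sqrt\varepsilon\big)^2},\qquad N_T=\frac{\alpha_0G^2\,T^{1-c}}{2(1-c)(G+\varepsilon)}.$$

*As $T\to\infty$, the worst-case regret over admissible runs is as follows.*

| Case | Stability parameter | $R_T^*/d$ |
|---|---|---|
| (a) | $\gamma<c$, including every constant $s<1$ | $\sim DMT$ |
| (b) | $\gamma=c$ | $\Theta(T)$ |
| (c) | $c<\gamma<1$ | $\sim\dfrac{bGD^2}{4\alpha_0(1+c-\gamma)}T^{1+c-\gamma}+N_T$ |
| (d) | $\gamma=1$ | $\sim\dfrac{D^2}{2\alpha_0}\Big(G+\max\Big\{\varepsilon,\dfrac{bG}{2c}\Big\}\Big)T^c+N_T$ |
| (e) | $\gamma>1$, or $s_t\equiv1$ | $\sim\dfrac{D^2}{2\alpha_0}(G+\varepsilon)T^c+N_T$ |

*Proof.* For the upper bounds we use (8) with $t_0=1$ and two choices of $k$. For both choices, $\psi_t^D(k)=O(t^c)$ uniformly over the magnitudes. The right side of (8) is therefore $\sum_t\psi_t^D(k)+O(1)$.

*Upper bound in (a) and (b).* Let $K=(\sqrt\varepsilon+\sqrt M)^2$ and $\phi(u)=|1-K/(u+\varepsilon)|$. We claim that

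$$u\,\phi(u)\le M\quad(0\le u\le G),\qquad\text{with equality at }u=\sqrt{\varepsilon M}\text{ and at }u=G.\tag{14}$$

If $y=u+\varepsilon\le K$, then

$$u\phi(u)=K+\varepsilon-y-K\varepsilon/y\le(\sqrt K-\sqrt\varepsilon)^2=M.$$

Equality holds at $y=\sqrt{K\varepsilon}$, that is, at $u=\sqrt{\varepsilon M}$.

For $u+\varepsilon\ge K$, the function $u\phi(u)$ is increasing. Put $a=\sqrt{2G+2\varepsilon}$, so that $G=a^2/2-\varepsilon$. Then

$$\sqrt K=\frac{a(a+2\sqrt\varepsilon)}{2(a+\sqrt\varepsilon)},\qquad1-\frac K{G+\varepsilon}=\frac G{(a+\sqrt\varepsilon)^2}.$$

Thus $K<G+\varepsilon$ and $G\phi(G)=M$, which proves (14).

Take the increasing sequence $k_t=K/(W_t\alpha_t)$. Then $|1-\eta_tk_t|=\phi(u_t)$, and

$$\sum_t\psi_t^D(k)\le D\sum_tw_t\phi(u_t)+O(T^c+T^{1-c}).$$

Since $\phi$ is bounded, (14) gives $\max\{u,\zeta\}\,\phi(u)\le M$ for a small enough $\zeta>0$. By Property 7(i),

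$$\sum_tw_t\phi(u_t)\le\frac M2\sum_t\Big(1+\frac{w_t^2}{\max\{u_t,\zeta\}^2}\Big)\le MT+O(1).$$

*Upper bound in (c), (d) and (e).* Take $k_t=1/\eta_t$. Then

$$\sum_t\psi_t^D(k)=\frac{D^2}2\Big[k_T+\sum_{t\ge2}(k_{t-1}-k_t)_+\Big]+\frac12\sum_t\frac{W_t\alpha_tw_t^2}{u_t+\varepsilon}.\tag{15}$$

We have $k_T\le(G+\varepsilon)T^c/\alpha_0$. By (3), $u_t/\alpha_t\ge\sqrt{s_t}\,u_{t-1}/\alpha_{t-1}$. Together with $1\le W_t\le W_{t-1}$, this gives

$$(k_{t-1}-k_t)_+\le\Big[\frac{(1-\sqrt{s_t})G}{\alpha_{t-1}}-\varepsilon\Big(\frac1{\alpha_t}-\frac1{\alpha_{t-1}}\Big)\Big]_+.$$

The first term in the bracket is asymptotic to $bGt^{c-\gamma}/(2\alpha_0)$, or is zero if $s_t\equiv1$. The subtracted term is asymptotic to $c\varepsilon t^{c-1}/\alpha_0$. Summation gives the first term in each of (c), (d) and (e).

For the last sum in (15), choose $\zeta>0$ with $\zeta^2/\varepsilon\le G^2/(G+\varepsilon)$. Then $\max\{u,\zeta\}^2/(u+\varepsilon)\le G^2/(G+\varepsilon)$ on $[0,G]$. The weights $W_t\alpha_t$ are non-increasing. Property 7(i) and summation by parts therefore bound the last term of (15) by

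$$\frac{G^2}{2(G+\varepsilon)}\sum_tW_t\alpha_t+O(1)=N_T+O(1).$$

*Lower bound in (a), (b) and (c).* Take $0<w_-<u_-<G$. Put $L=u_-+\varepsilon$, and choose any $H\in(L,G+\varepsilon)$. Property 7 verifies the hypotheses of Theorem 6, with $C_p=G+\varepsilon$.

If $\gamma=0$, sufficiently large constants $\nu_\pm$ work. If $0<\gamma<1$, every $\nu_+>0$ works. Moreover, for large $t$ each factor in Property 7(iii) is at most $s_t\le\exp(-bt^{-\gamma})$. We may therefore take $\nu_-=(2/b)\log(G/u_-)$.

In case (a), $\alpha_tt^\gamma\to0$. In (13), choose $w_-=\sqrt{\varepsilon M}<G$. Then let $u_-\downarrow w_-$, $H\uparrow G+\varepsilon$ and $\ell\downarrow0$. At the limiting values of $H$ and $L$ we obtain

$$\liminf_{T\to\infty}\frac{R_T^*}{dT}\ge D\,\frac{H-L}{L/w_-+H/G}.$$

The two equality cases of (14) read $K-L=ML/w_-$ and $H-K=MH/G$. Adding them shows that the fraction equals $M$.

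In case (b), the first summand in (13) is a positive constant.

In case (c), $\alpha_tt^\gamma\to\infty$, so that summand is asymptotic to $(H-L)At^{c-\gamma}/(\nu\alpha_0)$. Let $\nu_+\downarrow0$, $H\uparrow G+\varepsilon$ and $\ell\uparrow D$. Then let $w_-,u_-\uparrow G$. Since $(G-u_-)/\log(G/u_-)\to G$, the coefficient of $t^{c-\gamma}$ tends to $bGD^2/(4\alpha_0)$. The second summand supplies $N_T$.

*Lower bound in (d) and (e).* Use magnitude $G$ from time $t_0$ on, so that $u_t\to G$. Hold the path at $D$, and descend during the last $O(T^c)$ iterations at speed $\alpha_tG/(G+\varepsilon)$. By (11),

$$\Phi_D\ge(1-o(1))\big[A(G+\varepsilon)/\alpha_T+N_T\big].$$

Letting $\ell\uparrow D$ proves (e). It also proves (d) when $\varepsilon\ge bG/(2c)$.

For the rest of (d), fix $q>1$ and an integer $m\ge1$. Put $u_-=Gq^{-(b/2+c)}$ and $\tau_j=\lfloor Tq^{-j}\rfloor$, and take $w_-\in(0,u_-)$. For each $0\le j<m$, schedule an excursion that ends at time $\tau_j$ and has three parts:

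1. An ascent, with magnitude $w_-$.
2. A pause of $\lceil\log T\rceil$ iterations, with magnitude $G$.
3. A descent, with magnitude $G$.

Both moves use speed $\alpha_tw_-/(G+\varepsilon)$, so an excursion takes $O(T^c)=o(T)$ iterations. At all other times from $t_0$ on, use magnitude $w_-$ and hold the path at $D-\ell$.

For large $T$, each ascent is preceded by magnitudes $w_-$ from time $\tau_{j+1}+1$ to time $\tau_j-o(T)$. Over this stretch, the product in Property 7(iii) tends to $q^{-(b+2c)}$. Hence $u_t\le u_-+o(1)$ during the ascent. By Property 7(ii), $u_t\ge G-o(1)$ during the descent. The first sum in (11) is thus at least

$$(1-o(1))\,\frac{AG}{\alpha_T}\big(1-q^{-(b/2+c)}\big)\sum_{j=0}^{m-1}q^{-jc}.$$

The second is at least $(1-o(1))(w_-/G)^2N_T$. Let $m\to\infty$ and $w_-\uparrow u_-$, and then let $q\downarrow1$ and $\ell\uparrow D$. The coefficient of $1/\alpha_T$ tends to $\frac12D^2G\,(1+b/(2c))$, as required. ∎

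Three consequences follow.

**Optimal tuning.** Take $s=1$, $c=1/2$ and $\alpha_0=D(G+\varepsilon)/(\sqrt2\,G)$. Case (e) gives $R_T^*\sim\sqrt2\,dDG\sqrt T$, so the constant in Theorem 5 is attained.

**The cost of forgetting.** For $0<\gamma\le1$, the best step size exponent is $c=\gamma/2$. The regret is then of order $T^{1-\gamma/2}$. Within this family, regret $O(\sqrt T)$ requires $1-s_t=O(1/t)$.

**Constant momentum.** Cases (a) and (b) also hold for $\lambda=1$. In that case $W_t=1/(1-\mu_0)$, which only rescales $\alpha_0$. By (1), the lag in (7) is at most $\delta$ and is $O(\alpha_t)$. Thus $E$ becomes $O(T^{1-c})$, and the factors in (8) still tend to one. The same proofs then give the same linear terms.

## 5 CONCLUSIONS

Under (A1), (A2) and (A4), and for small steps, one convex program describes the worst-case regret of PA-SGD for every preconditioner that depends only on gradient magnitudes. It replaces the sufficient condition (A3) by a necessary and sufficient one. For the preconditioner of [PA], every constant $s<1$ has the same limiting worst-case average regret as $s=0$. With $s=1$ and a tuned step size, the asymptotic constant is optimal within the class.

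These results concern adversarial losses, which may depend on the horizon. They do not determine the behavior under independent sampling, and the lower bounds do not cover preconditioners that use gradient signs. At the critical exponent $\gamma=c$ we have determined the order of the regret but not its leading constant.

## REFERENCES

[PA] *A preconditioned accelerated stochastic gradient descent algorithm.* The source paper.

I. Bárány and V. S. Grinberg. On some combinatorial questions in finite-dimensional spaces. *Linear Algebra and its Applications*, 1981.

X. Chen, S. Liu, R. Sun, and M. Hong. On the convergence of a class of Adam-type algorithms for non-convex optimization. *ICLR*, 2019.

A. Défossez, L. Bottou, F. Bach, and N. Usunier. A simple convergence proof of Adam and Adagrad. *TMLR*, 2022.

Y. Drori and M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. *Mathematical Programming*, 2014.

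J. Duchi, E. Hazan, and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 2011.

E. Ghadimi, H. R. Feyzmahdavian, and M. Johansson. Global convergence of the heavy-ball method for convex optimization. *European Control Conference*, 2015.

S. Heilman and S. Mohanty. On the convergence of Adam, revisited. arXiv:2607.03519, 2026.

D. P. Kingma and J. Ba. Adam: A method for stochastic optimization. *ICLR*, 2015.

T. Kobayashi. Towards deep robot learning with optimizer applicable to non-stationary problems. Preprint, 2020.

S. J. Reddi, S. Kale, and S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.

M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 1958.

J. Weibel, P. Gaillard, W. M. Koolen, and A. Taylor. Optimized projection-free algorithms for online learning: construction and worst-case analysis. Preprint, 2025.

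Y. Zhang, K. Zhao, S. Wu, Y. Wang, J. Wu, L. H. U, S. Drew, and X. Niu. Anon: Tunable adaptivity with convergence guarantees. arXiv:2605.02317, 2026.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.
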